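# STRONG UNIFORM CONSISTENCY OF A DENSITY ESTIMATOR FOR CENSORED DATA BY MEANS OF RECORDS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let i.i.d. lifetimes with distribution function $F$ and density $f$ be censored on the right by independent i.i.d. times with a continuous distribution function $G$. Let $\hat F$ be the Kaplan–Meier estimator and

$$f_n^*(x)=\frac{\hat F(x+h_n/2)-\hat F(x-h_n/2)}{h_n},\qquad h_n=\Big(\frac{\log n}{n}\Big)^{1/5}.$$

Suppose that $T^*<\tau$, that $F(\tau)<1$ and $G(\tau)<1$, and that $f$ and $f''$ are bounded on $(-\infty,\tau]$. We give an elementary proof of Zheng's theorem

$$\sup_{-\infty<x\le T^*}|f_n^*(x)-f(x)|=O\Big(\Big(\frac{\log n}{n}\Big)^{2/5}\Big)\quad\text{a.s.}$$

The proof rests on an exact identity. When at least $m$ observations exceed $\tau$, the estimator $\hat F$ is, on $(-\infty,\tau]$, a conditional expectation of an ordinary empirical distribution function of $m$ independent variables whose law agrees there with $F$. Jensen's inequality then reduces the censored problem to the uncensored one. No density of $G$ is needed.

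## §1. Introduction

Let $(X_i)$ and $(Y_i)$ be two independent sequences of i.i.d. random variables. Throughout, the $X_i$ have distribution function $F=1-S$ with density $f$, and the $Y_i$ have a continuous distribution function $G$. The data are

$$Z_i=\min(X_i,Y_i),\qquad \delta_i=I_{(X_i\le Y_i)},\qquad 1\le i\le n.$$

The distribution function $H=1-S(1-G)$ of $Z_i$ is continuous, so ties have probability zero. Write $Z_{(1)}<\dots<Z_{(n)}$ for the ordered observations and $\delta_{(i)}$ for the indicator attached to $Z_{(i)}$. The Kaplan–Meier estimator [1] is $\hat F=1-\hat S$, where

$$\hat S(t)=\prod_{Z_{(i)}\le t}\Big(1-\frac1{n-i+1}\Big)^{\delta_{(i)}}\quad\text{for } t<Z_{(n)}, \tag{1}$$

and $\hat S(t)=0$ for $t\ge Z_{(n)}$. A bandwidth $h_n>0$ gives the density estimator

$$f_n^*(x)=\frac{\hat F(x+h_n/2)-\hat F(x-h_n/2)}{h_n}.$$

Fix $T^*$ and $\varepsilon>0$ with $\tau=T^*+\varepsilon<\inf\{x:H(x)=1\}$, and put $q=1-H(\tau)>0$. Our smoothness assumption is that $f''$ exists on $(-\infty,\tau]$ and that, for positive constants $M$ and $M_1$,

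$$\sup_{x\le\tau}f(x)\le M,\qquad \sup_{x\le\tau}|f''(x)|\le M_1. \tag{2}$$

Assuming also that $G$ has a density bounded on $(-\infty,\tau]$, Zheng [2] proved that $f_n^*-f$ is almost surely $O((\log n/n)^{2/5})$, uniformly on $(-\infty,T^*]$. The bandwidth, specified in his proof, is $h_n=(\log n/n)^{1/5}$. His argument uses the strong Gaussian approximation of Burke, Csörgő and Horváth [3].

Rates for such estimators are also known without Gaussian approximation. The closest work is that of Schäfer [4]; see also Mielniczuk [5], Diehl and Stute [6], and Giné and Guillou [7]. The shortest earlier route known to us writes the jump of $\hat F$ at $Z_i$ as $\delta_i/[n(1-\hat G(Z_i-))]$, where $\hat G$ is the Kaplan–Meier estimator of $G$. One replaces $\hat G$ by $G$ and then bounds the increments of a weighted empirical process. The replacement requires a separate theorem on the uniform rate of the Kaplan–Meier estimator, such as that of Földes and Rejtő [8].

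Here no replacement is made, so there is no remainder to estimate and no theorem on the Kaplan–Meier estimator to invoke. Section 2 is the usual argument for uncensored data, carried out under a conditional expectation. In §3 two exact computations show that it already covers $\hat F$.

The ingredients have classical sources. Transferring exponential bounds to an average by Jensen's inequality is Hoeffding's method [9] for $U$-statistics and for sampling without replacement. The independence of record indicators is found in Rényi [10]. Formula (9) below is a probabilistic reading of Efron's redistribution to the right [11]. Mauro [12] used combinatorics to compare the means of Kaplan–Meier integrals with integrals under $F$. We do not know an earlier source for the block construction of §3 or for the resulting reduction to an uncensored sample.

The only tail bound we use is the following version of Chernoff's inequality.

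**Lemma 1.** *Let $m\xi$ be binomial with parameters $m$ and $p\le p_0$, and let $\eta=E(\xi\mid\mathcal A)$ for some $\sigma$-field $\mathcal A$. Then, for $0<\lambda\le1$,*

$$P(|\eta-p|>2\lambda p_0)\le 2\exp(-m\lambda^2p_0).$$

*Proof.* For $s=\pm\lambda$, Jensen's inequality and $e^s-1-s\le s^2$ give

$$Ee^{sm(\eta-p)}\le Ee^{sm(\xi-p)}=e^{-smp}\big(1+p(e^s-1)\big)^m\le e^{mp(e^s-1-s)}\le e^{m\lambda^2p_0}.$$

Apply Markov's inequality for each sign. ∎

## §2. Strong Uniform Consistency of Averaged Empirical Densities

**Lemma 2.** *Assume (2), $h_n\to0$ and $nh_n/\log n\to\infty$. Let $V_1,V_2,\dots$ be i.i.d. with values in $(-\infty,\infty]$ and $P(V_1\le t)=F(t)$ for $t\le\tau$. Let $m=\lceil cn\rceil$ for a constant $c>0$. Suppose that random distribution functions $\Phi_n$ satisfy, for each $t\le\tau$,*

$$\Phi_n(t)=E\Big(\frac1m\sum_{k=1}^m I_{(V_k\le t)}\ \Big|\ \mathcal A_n\Big)\quad\text{a.s. on }\Omega_n, \tag{3}$$

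*where the $\mathcal A_n$ are $\sigma$-fields and, almost surely, the events $\Omega_n$ occur for all large $n$. Then*

$$\sup_{x\le T^*}\Big|\frac{\Phi_n(x+h_n/2)-\Phi_n(x-h_n/2)}{h_n}-f(x)\Big|=O\Big(\sqrt{\frac{\log n}{nh_n}}+h_n^2\Big)\quad\text{a.s.}$$

*Proof.* Put

$$h=h_n,\qquad D=\Phi_n-F,\qquad p_0=Mh+\frac2n,\qquad \lambda=\sqrt{\frac{4\log n}{mp_0}}.$$

Take $n$ so large that $\lambda\le1$ and $h/2\le\varepsilon$. Since $F$ is continuous, there are points $-\infty=t_0<t_1<\dots<t_n=\tau$ with $F(t_j)-F(t_{j-1})\le1/n$.

For $i<j$, (3) shows that on $\Omega_n$ the increment $\Phi_n(t_j)-\Phi_n(t_i)$ equals a variable $\eta$ as in Lemma 1, with $p=F(t_j)-F(t_i)$. There are at most $n^2$ such pairs. Hence

$$|D(t_j)-D(t_i)|\le2\lambda p_0\quad\text{whenever } |F(t_j)-F(t_i)|\le p_0 \tag{4}$$

holds on $\Omega_n$ outside an event of probability at most $n^2\cdot2n^{-4}$. By the Borel–Cantelli lemma, almost surely (4) holds for all large $n$.

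If $t_{j-1}<t\le t_j$, call $t_{j-1}$ and $t_j$ the neighbours of $t$. Monotonicity of $\Phi_n$ and $F$ gives

$$D(t_{j-1})-\frac1n\le D(t)\le D(t_j)+\frac1n.$$

For $x\le T^*$, the values of $F$ at a neighbour of $x-h/2$ and at a neighbour of $x+h/2$ differ by at most $p_0$. So (4) yields

$$\sup_{x\le T^*}\frac{|D(x+h/2)-D(x-h/2)|}{h}\le\frac{2\lambda p_0+2/n}{h}=O\Big(\sqrt{\frac{\log n}{nh}}\Big). \tag{5}$$

Finally, by Taylor's formula,

$$\Big|\frac{F(x+h/2)-F(x-h/2)}h-f(x)\Big|=\frac1h\Big|\int_{-h/2}^{h/2}\big(f(x+s)-f(x)-sf'(x)\big)\,ds\Big|\le\frac{M_1h^2}{24}. \tag{6}$$

Adding (5) and (6) proves the lemma. ∎

**Remark.** The ordinary empirical density is the case $V_k=X_k$, $c=1$, $\mathcal A_n=\sigma(X_1,\dots,X_n)$.

## §3. Strong Uniform Consistency of $f_n^*(x)$

Read the infinite sequence $(Z_1,\delta_1),(Z_2,\delta_2),\dots$ in its original order, and cut it after every observation with $Z_i>\tau$. Since $q>0$, this almost surely produces infinitely many finite *blocks*. Call an observation a *record* if it exceeds all earlier observations of its block; the first observation of a block is always a record. Define

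$$V_k=\text{the value of the first uncensored record in the $k$-th block},$$

with $V_k=\infty$ if there is none. Records increase within a block, so the first uncensored record is also the smallest.

For example, let $\tau=10$ and mark censored values by $+$. The sequence $3^+,2,5,7,12\mid4^+,1,11^+\mid\cdots$ has $V_1=5$ and $V_2=\infty$.

We compute the law of $V_k$ twice, first unconditionally and then given the ordered sample.

**Lemma 3.** *The $V_k$ are i.i.d., and $P(V_1\le t)=F(t)$ for $t\le\tau$.*

*Proof.* The blocks are i.i.d., since an i.i.d. sequence starts afresh after each visit to a fixed set. Hence the $V_k$ are i.i.d.

For $t\le\tau$ and $j\ge0$, let $E_j(t)$ be the event that $Z_1,\dots,Z_j$ are all less than $t$ and include no uncensored record. Here $E_0(t)$ is the sure event. On $E_j(t)$ the first $j+1$ observations lie in the first block. Put

$$A(t)=\sum_{j\ge0}P(E_j(t))\le\sum_{j\ge0}(1-q)^j<\infty.$$

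If $j+1$ is the first index with $Z_{j+1}\ge t$, then $V_1\ge t$ exactly when $E_j(t)$ occurs. By independence,

$$u(t):=P(V_1\ge t)=\sum_{j\ge0}P(E_j(t))\,P(Z_{j+1}\ge t)=A(t)(1-G(t))S(t). \tag{7}$$

Similarly, an observation $Z_{j+1}=s\le\tau$ is the first uncensored record of the first block exactly when $\delta_{j+1}=1$ and $E_j(s)$ occurs. An uncensored observation has subdensity $(1-G)f$, so

$$P(V_1\le t)=\int_{-\infty}^tA(s)(1-G(s))f(s)\,ds. \tag{8}$$

By (7) and (8), $u$ is absolutely continuous on $(-\infty,\tau]$ and $u'=-uf/S$ a.e. As $S\ge q$ there, $u/S$ is absolutely continuous with derivative zero a.e. It tends to $1$ at $-\infty$, so $u=S$. By (8), $V_1$ has no atom in $(-\infty,\tau]$, and the lemma follows. ∎

Let $\mathcal A_n$ be the $\sigma$-field generated by the ordered sample $(Z_{(i)},\delta_{(i)})$, $1\le i\le n$. The count $N_n=\#\{i\le n:Z_i>\tau\}$ is $\mathcal A_n$-measurable.

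**Lemma 4.** *For $k\ge1$ and $t\le\tau$,*

$$P(V_k\le t\mid\mathcal A_n)=\hat F(t)\quad\text{a.s. on }\{N_n\ge k\}.$$

*Proof.* Fix an ordered sample with $N_n\ge k$. Its $n!$ arrangements are conditionally equally likely, and each begins with at least $k$ complete blocks. Interchanging the first and $k$-th blocks is an involution of the set of arrangements which exchanges $V_1$ and $V_k$. It therefore suffices to treat $V_1$.

An observation $Z_{(i)}\le\tau$ is a record of the first block exactly when it precedes all of $Z_{(i+1)},\dots,Z_{(n)}$. Generate the uniform arrangement by inserting $Z_{(n)},Z_{(n-1)},\dots,Z_{(1)}$ successively into a list, choosing the positions uniformly and independently. Then $Z_{(i)}$ precedes all larger observations exactly when it is inserted at the front. These events are independent and have probabilities $1/(n-i+1)$.

Now $V_1>t$ means that no uncensored $Z_{(i)}\le t$ is inserted at the front. Since $t\le\tau<Z_{(n)}$, (1) gives

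$$P(V_1>t\mid\mathcal A_n)=\prod_{Z_{(i)}\le t}\Big(1-\frac1{n-i+1}\Big)^{\delta_{(i)}}=\hat S(t). \tag{9}$$

This proves the lemma. ∎

**Theorem.** *Let $G$ be continuous, let $\tau=T^*+\varepsilon<\inf\{x:H(x)=1\}$ with $\varepsilon>0$, and let $f$ satisfy (2). If $h_n\to0$ and $nh_n/\log n\to\infty$, then*

$$\sup_{-\infty<x\le T^*}|f_n^*(x)-f(x)|=O\Big(\sqrt{\frac{\log n}{nh_n}}+h_n^2\Big)\quad\text{a.s.}$$

*In particular, for $h_n=(\log n/n)^{1/5}$,*

$$\sup_{-\infty<x\le T^*}|f_n^*(x)-f(x)|=O\Big(\Big(\frac{\log n}{n}\Big)^{2/5}\Big)\quad\text{a.s.}$$

*Proof.* Take $m=\lceil qn/2\rceil$ and $\Omega_n=\{N_n\ge m\}$. By the strong law of large numbers $N_n/n\to q$, so almost surely $\Omega_n$ occurs for all large $n$. Lemma 3 shows that the $V_k$ are as required in Lemma 2. Averaging Lemma 4 over $k=1,\dots,m$ gives (3) with $\Phi_n=\hat F$. The theorem follows from Lemma 2. ∎

## References

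[1] Kaplan, E. L. & Meier, P., Nonparametric estimation from incomplete observations, *J. Amer. Statist. Assoc.*, **53** (1958), 457–481.

[2] Zheng Zukang, Strong uniform consistency for density estimator from randomly censored data, *Chin. Ann. of Math.*, **9B**: 2 (1988).

[3] Burke, M. D., Csörgő, S. & Horváth, L., Strong approximations of some biometric estimates under random censorship, *Z. Wahrsch. verw. Gebiete*, **56** (1981), 87–112.

[4] Schäfer, H., Local convergence of empirical measures in the random censorship situation with application to density and rate estimators, *Ann. Statist.*, **14** (1986), 1240–1245.

[5] Mielniczuk, J., Some asymptotic properties of kernel estimators of a density function in case of censored data, *Ann. Statist.*, **14** (1986), 766–773.

[6] Diehl, S. & Stute, W., Kernel density and hazard function estimation in the presence of censoring, *J. Multivariate Anal.*, **25** (1988), 299–310.

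[7] Giné, E. & Guillou, A., On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals, *Ann. Inst. H. Poincaré Probab. Statist.*, **37** (2001), 503–522.

[8] Földes, A. & Rejtő, L., Strong uniform consistency for nonparametric survival curve estimators from randomly censored data, *Ann. Statist.*, **9** (1981), 122–129.

[9] Hoeffding, W., Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.*, **58** (1963), 13–30.

[10] Rényi, A., Théorie des éléments saillants d'une suite d'observations, *Colloquium on Combinatorial Methods in Probability Theory*, Aarhus, 1962.

[11] Efron, B., The two sample problem with censored data, *Proc. Fifth Berkeley Symp. Math. Statist. Probab.*, **4** (1967), 831–853.

[12] Mauro, D., A combinatoric approach to the Kaplan–Meier estimator, *Ann. Statist.*, **13** (1985), 142–149.
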